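# Tracing Regressions in Multiple Outcomes: Adaptive Low-Sensitivity Queries Need $\tilde\Theta(d/\alpha^4)$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $n$ samples of $d$ bits each can answer polynomially many adaptively chosen low-sensitivity queries about the underlying population. For $\log n\lesssim d\le n$, the optimal error is $(d/n)^{1/4}$ up to logarithmic factors. Accuracy $\alpha$ therefore requires $\tilde\Omega(d/\alpha^4)$ samples, where the best previous lower bound was $\Omega(\sqrt d/\alpha)$. The bound holds for every mechanism, with no computational assumption. It separates low-sensitivity queries from statistical queries, and it shows that differential privacy is a near-optimal defense against overfitting in this setting. The hard instance is least squares regression in multiple outcomes, followed by a single adaptive query. The main tool is a membership inference attack on regression coefficients in which every individual's score is bounded, so a mechanism cannot escape by exposing only a few people.

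## 1 Introduction

Biobanks and social surveys record many outcomes for the same individuals, and analysts regress each outcome on a common set of features. Neel (2025) formalized the private version of this task as *Private Regression in Multiple Outcomes* (PRIMO). His motivation involves two risks.

- **Leakage.** The published coefficients may reveal who took part in the study.
- **Overfitting.** Later analyses of the same data may fail to reflect the population.

Differential privacy controls both risks (Dwork et al., 2015a; Bassily et al., 2021). When records are short, it even supports exponentially many adaptive analyses. For averages over $d$-bit records, about $\sqrt d$ samples are necessary and sufficient at constant accuracy.

Many statistics of interest, including the coefficients of a well-conditioned regression, are stable without being averages. Neel notes that these *low-sensitivity* queries are less well understood. The known mechanisms for them need about $d$ samples, while the known lower bound is the $\sqrt d$ inherited from averages. An analyst who cares only about validity might hope to close this gap by giving up privacy. This leads to our question:

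**How many $d$-bit samples are needed to keep adaptively chosen stable statistics valid, and can any method beat differential privacy?**

## 2 Preliminaries

Records lie in $\mathcal Z=\{0,1\}^d$. Two datasets in $\mathcal Z^n$ are *adjacent* if they differ in one record. Throughout, $d$ counts bits per record, $p$ counts features, and $l$ counts outcomes.

**Definition 1.** A *low-sensitivity query* is a function $q:\mathcal Z^n\to\mathbb R$ with $|q(D)-q(D')|\le 1/n$ for adjacent $D,D'$. Its value on a distribution $P$ is $q(P)=\mathbb E_{D\sim P^n}\,q(D)$. A *statistical query* is the special case of an average of a $[0,1]$-valued function.

**Definition 2** (Bassily et al., 2021). An analyst chooses $P$, and a mechanism receives $D\sim P^n$. The analyst asks up to $k$ low-sensitivity queries $q_j$, each of which may depend on the earlier answers. The mechanism is *$\alpha$-accurate* if, against every analyst, its answers satisfy $\max_j|a_j-q_j(P)|\le\alpha$ with probability at least $2/3$. Let $\alpha^*(n,d,k)$ be the infimum of the achievable $\alpha$. Both parties may be randomized and computationally unbounded.

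**Definition 3.** $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$.

We will use Stein's identity and its second-order form.

**Lemma 1** (Bellec & Zhang, 2021). Let $z\sim\mathcal N(0,I_p)$. Let $f:\mathbb R^p\to\mathbb R^p$ be smooth and bounded, with bounded Jacobian $\nabla f$. Then $M=\langle z,f(z)\rangle-\operatorname{div}f(z)$ satisfies
$$\mathbb EM=0,\qquad \mathbb EM^2=\mathbb E\|f(z)\|_2^2+\mathbb E\operatorname{tr}\big((\nabla f(z))^2\big).$$

The letters $c,C$ denote positive absolute constants, and $n$ always exceeds a sufficiently large absolute constant. Logarithms are natural unless marked. We fix
$$N=n^{10},\qquad \lambda=6\sqrt{\log n}.$$
A centered sub-Gaussian variable with variance proxy $v$ then exceeds $\lambda\sqrt v$ in absolute value with probability at most $2n^{-18}$.

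### 2.1 Adaptive Data Analysis over Bounded Universes

For statistical queries, Bassily et al. (2021) show that $\tilde O(\sqrt d\log k/\alpha^3)$ samples suffice. Their proof combines a private mechanism with a *transfer theorem*, which turns privacy and accuracy on the sample into accuracy on the population. In the other direction, the attacks of Hardt & Ullman (2014) and Steinke & Ullman (2015) give $n=\Omega(\min\{\sqrt k,\sqrt d\}/\alpha)$. To our knowledge, no stronger lower bound in terms of $d$ has been published for low-sensitivity queries.

For low-sensitivity queries, Table 1 of Bassily et al. (arXiv version) lists the upper bound $\tilde O(d\log k/\alpha^3)$, based on the median mechanism of Roth & Roughgarden (2010). Our lower bound shows that this entry cannot hold for unrestricted low-sensitivity queries. At $d=\Theta(\log n)$ and $k=nd$ it would give error $\tilde O(n^{-1/3})$, whereas we prove $\tilde\Omega(n^{-1/4})$. Their transfer theorem is unaffected. Applying it to the median mechanism gives $\alpha^{-4}$, as we verify in Section 6.3.

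Further background, including the sources of our techniques, appears in Section 6.1.

## 3 Results

Our main result determines $\alpha^*$ up to logarithmic factors when the number of queries is large.

**Theorem 1.** For all $d\ge C\log n$ and $k\ge nd$,
$$c\,\min\left\{1,\Big(\frac{d}{n\log^5 n}\Big)^{1/4}\right\}\;\le\;\alpha^*(n,d,k)\;\le\; C\Big(\frac{d\,\log n\,\log^2k}{n}\Big)^{1/4}.$$
The lower bound holds against an analyst who asks one non-adaptive batch of queries and then one further query.

The lower bound is our contribution. The upper bound follows from known tools.

| Queries | Samples sufficient | Samples necessary |
|---|---|---|
| Statistical (Section 2.1) | $\tilde O(\sqrt d/\alpha^3)$ | $\Omega(\sqrt d/\alpha)$ |
| Low-sensitivity, from earlier work | $\tilde O(d/\alpha^4)$ (Section 6.3) | $\Omega(\sqrt d/\alpha)$ |
| Low-sensitivity, Theorem 1 | $\tilde O(d/\alpha^4)$ | $\tilde\Omega(d/\alpha^4)$ |

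*Table 1: Sample sizes for a large polynomial number of adaptive queries on $d$-bit records.*

In particular, constant accuracy becomes impossible once records have $n\log^5n$ bits, while statistical queries remain answerable up to nearly $n^2$ bits. Even records of $O(\log n)$ bits force error $\tilde\Omega(n^{-1/4})$. The upper bound is attained by a private mechanism, so dropping privacy gains at most logarithmic factors.

The proof shows that accuracy forces leakage and that leakage forces a wrong answer. In Section 4 we introduce the `TraceReg` algorithm. Given the coefficients of $l$ regressions on $p$ features, with root mean squared error $\sigma$, it distinguishes members from non-members with advantage $\tilde\Omega(\min\{p,\sqrt{pl}/\sigma\}/n)$ (Theorem 2).

In Section 5.1 we show that least squares coefficients can be read off from low-sensitivity queries, even with $p=\Theta(n)$ features. This is where the savings in $d$ come from. One outcome costs $O(\log n)$ bits per record and supplies $\Theta(n)$ queries.

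In Section 5.2 we turn a membership advantage $\gamma$ into one query on which the mechanism errs by $\Omega(\gamma)$. Taking $p\approx n$, $l\approx d$ and $\sigma\approx\alpha$ gives $\alpha\gtrsim\sqrt{d/n}/\alpha$, which is the claimed rate.

## 4 Membership Inference: The `TraceReg` Algorithm

Fix $1\le p\le n$ and $1\le l\le n^2$. A population of $N$ individuals has features $x_1,\dots,x_N\in\{\pm1\}^p$, which form the rows of $X$. In this section $X$ is arbitrary. The outcomes are
$$y_{ij}=\langle x_i,w_j\rangle+\xi_{ij},\qquad w_j\sim\mathcal N(0,n^4I_p),\quad \xi_{ij}\sim\mathcal N(0,1),\tag{1}$$
with all $w_j$ and $\xi_{ij}$ independent. Write $W=[w_1,\dots,w_l]$.

The sample consists of independent uniform identities $I_1,\dots,I_n\in[N]$, and $S$ is the set of these identities. A *release* $\hat W\in\mathbb R^{p\times l}$ is any randomized function of the identities, the whole matrix $X$, and the outcomes $Y_S$ of the members. It is *$\sigma$-close* if $\|\hat W-W\|_F^2\le\sigma^2pl$. The attacker knows $X,Y,W$ and $\hat W$, but not $S$.

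The standard attack gives individual $i$ the score $\sum_j\xi_{ij}\langle x_i,\hat w_j-w_j\rangle$. By Stein's identity, the members' scores sum to about $pl$. This is not enough for us, because a few members could carry the whole sum.

We make two changes. First, we replace the error $\hat w_j-w_j$ by a vector that has small inner product with every $x_i$, using a map whose divergence is still of order $p$. Second, once an individual's score is large, we freeze it by working orthogonally to that individual's features.

Given $\sigma$, set $\kappa=\lambda\sigma\sqrt p$ and $\tau=\lambda\kappa\sqrt l$, and let
$$K=\{u\in\mathbb R^p:\ \|u\|_2\le\kappa,\ \ |\langle x_i,u\rangle|\le\kappa\text{ for all }i\in[N]\}.$$
For a subspace $V$ and $e\in\mathbb R^p$, let $\mu_{V,e}$ be the distribution on $K\cap V$ with density proportional to $\exp(-\|u-e\|_2^2/2\sigma^2)$. Let $F_V(e)$ be its mean.

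> **Algorithm 1: `TraceReg`.** Input: $X,Y,W,\hat W,\sigma$.
>
> 1. Set $T_i=0$ for all $i\in[N]$. Set $A=\emptyset$ (the frozen individuals).
> 2. For $j=1,\dots,l$:
>    - If $|A|\le p/2$, let $V_j=\{x_i:i\in A\}^\perp$ and $u_j=F_{V_j}(\hat w_j-w_j)$. Otherwise let $u_j=0$.
>    - Add $\xi_{ij}\langle x_i,u_j\rangle$ to $T_i$ for every $i$.
>    - Add to $A$ every $i$ with $|T_i|>\tau$.
> 3. If $|A|>p/2$, return $s_i=\mathbf 1\{i\in A\}$. Otherwise return $s_i=T_i/(2\tau)$, clipped to $[-1,1]$.

**Theorem 2.** Let $\sigma\ge n^{-1/2}$ and
$$\gamma=\min\left\{\frac p{2n},\ \frac{\sqrt{pl}}{4800\,\lambda^2\sigma n}\right\}.\tag{2}$$
For every release there is a random variable $\Delta\ge0$ with $\mathbb E\Delta^2\le1/n$ such that the output $s\in[-1,1]^N$ of Algorithm 1 satisfies
$$\Big|\frac1N\sum_{i=1}^Ns_i\Big|\le\Delta,\qquad \frac1n\sum_{r=1}^ns_{I_r}\ \ge\ \gamma\cdot\mathbf 1\{\hat W\text{ is }\sigma\text{-close}\}-\Delta .$$

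We first establish the properties of $F_V$.

**Lemma 2.** Let $m=\dim V\ge p/2$. Then $F_V$ is smooth, takes values in $K\cap V$, and satisfies $0\preceq\nabla F_V\preceq I$. If $\|e\|_2^2\le2\sigma^2p$, then $\operatorname{div}F_V(e)\ge p/1200$.

*Proof.* The set $K\cap V$ is compact and convex, so it contains the mean. Differentiating under the integral gives $\nabla F_V(e)=\operatorname{Cov}(\mu_{V,e})/\sigma^2\succeq0$. By the inequality of Brascamp & Lieb (1976), conditioning a Gaussian on a convex set does not increase its covariance. Hence $\nabla F_V\preceq I$.

Let $g\sim\mathcal N(0,\sigma^2I_V)$. Each $\langle x_i,g\rangle$ has variance at most $\sigma^2p$, and $\mathbb E\|g\|_2^2\le\sigma^2p$. Therefore
$$\Pr[g\notin K]\le2Nn^{-18}+\lambda^{-2}\le1/2.$$
Let $e'$ be the projection of $e$ onto $V$. Then $\mu_{V,e}$ is the law of $g+e'$ conditioned to lie in $K$. Since $K$ is symmetric,
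$$\Pr[g+e'\in K]=\exp\Big(-\frac{\|e'\|_2^2}{2\sigma^2}\Big)\,\mathbb E\Big[\mathbf 1_K(g)\cosh\frac{\langle g,e'\rangle}{\sigma^2}\Big]\ge\frac12\exp(-p).$$
So the density of $\mu_{V,e}$ is at most $2\exp(p)(2\pi\sigma^2)^{-m/2}$. Its differential entropy is therefore at least $\frac m2\log(2\pi\sigma^2)-p-\log2$.

A distribution on $V$ whose covariance has trace $v$ has entropy at most $\frac m2\big(1+\log(2\pi v/m)\big)$. Comparing the two bounds gives
$$\operatorname{div}F_V(e)=\frac v{\sigma^2}\ge m\exp\Big(-1-\frac{2p+2\log 2}m\Big)\ge\frac p2\cdot\frac{\exp(-5)}4\ge\frac p{1200}.\qquad\blacksquare$$

*Proof of Theorem 2.* Let $\mathcal F_0$ be generated by the identities, $X$, $Y_S$ and $\hat W$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by revealing $w_j$ and $(\xi_{ij})_{i\notin S}$. For $i\in S$, the noise $\xi_{ij}$ is determined by $y_{ij}$ and $w_j$. Thus the first $j$ iterations are $\mathcal F_j$-measurable.

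The release carries no information beyond the identities, $X$ and $Y_S$. So, given $\mathcal F_0$, the $w_j$ are independent with the usual posterior
$$w_j\sim\mathcal N(\bar w_j,\Gamma^{-1}),\qquad \Gamma=n^{-4}I+\sum_{i\in S}x_ix_i^T,\qquad \bar w_j=\Gamma^{-1}\sum_{i\in S}y_{ij}x_i .$$
The $\xi_{ij}$ with $i\notin S$ remain independent standard Gaussians, independent of $W$.

*Non-members.* The vector $u_j$ is determined by $\mathcal F_{j-1}$ and $w_j$. Given these, the increments $\xi_{ij}\langle x_i,u_j\rangle$ for $i\notin S$ are independent centered Gaussians of variance at most $\kappa^2$. By the maximal inequality for sub-Gaussian martingales, a given non-member is ever frozen with probability at most $2\exp(-\tau^2/(2\kappa^2l))=2n^{-18}$. In the same way, the final scores satisfy $|\sum_{i\notin S}T_i|\le\tau\sqrt N$ except with probability $2n^{-18}$.

Let $G$ be the event that all of the following hold:

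- the sampled identities are distinct;
- every $|\xi_{ij}|\le\lambda$, and every entry of $W$ is at most $\lambda n^2$ in absolute value;
- no non-member is frozen, and $|\sum_{i\notin S}T_i|\le\tau\sqrt N$.

A union bound gives $\Pr[G^c]\le3n^{-6}$. A frozen score never changes again, so on $G$ every $|T_i|\le\tau+\lambda\kappa\le2\tau$, and clipping has no effect. In either branch of Step 3, we have on $G$ that
$$\Big|\frac1N\sum_is_i\Big|\le\frac{n+\sqrt N}N\le\frac1n.\tag{3}$$

*Members.* Let $z_j=\Gamma^{1/2}(\bar w_j-w_j)$. Given $\mathcal F_{j-1}$, this is a standard Gaussian vector, and
$$\Gamma^{1/2}z_j=\sum_{i\in S}\xi_{ij}x_i-n^{-4}w_j .$$
If $|A|>p/2$ at the start of iteration $j$, set $M_j=0$. Otherwise apply Lemma 1, conditionally on $\mathcal F_{j-1}$, to
$$f(z)=\Gamma^{1/2}F_{V_j}(\hat w_j-\bar w_j+\Gamma^{-1/2}z).$$
The Jacobian of $f$ is similar to that of $F_{V_j}$. Hence
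$$M_j=\sum_{i\in S}\xi_{ij}\langle x_i,u_j\rangle-n^{-4}\langle w_j,u_j\rangle-\operatorname{div}F_{V_j}(\hat w_j-w_j)\tag{4}$$
has conditional mean zero. By Lemma 2,
$$\mathbb E[M_j^2\mid\mathcal F_{j-1}]\le\mathbb E[u_j^T\Gamma u_j\mid\mathcal F_{j-1}]+p\le(n+1)\kappa^2+p\le3n\kappa^2,$$
where the last step uses $\sigma^2\ge1/n$. The $M_j$ are martingale differences, so $\mathbb E(\sum_jM_j)^2\le3n\kappa^2l$. Define
$$\Delta=\frac{|\sum_jM_j|}{2n\tau}+\frac1n+2\cdot\mathbf 1_{G^c}.$$
Then $(\mathbb E\Delta^2)^{1/2}\le1/(\lambda\sqrt n)+1/n+4n^{-3}\le n^{-1/2}$.

*Conclusion.* Off $G$ both claims are trivial. On $G$ the first claim is (3). If the algorithm ends with $|A|>p/2$, the second claim holds because $A\subseteq S$.

Otherwise (4) holds for every $j$, and all the divergences are nonnegative. If $\hat W$ is $\sigma$-close, at least $l/2$ indices satisfy $\|\hat w_j-w_j\|_2^2\le2\sigma^2p$. Summing (4) and applying Lemma 2 gives
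$$\sum_{i\in S}T_i\ge\frac{pl}{2400}\mathbf 1\{\hat W\text{ is }\sigma\text{-close}\}-\Big|\sum_jM_j\Big|-\frac{l\lambda\kappa\sqrt p}{n^2}.$$
Divide by $2n\tau=2n\lambda^2\sigma\sqrt{pl}$. The first coefficient becomes the second term of (2). The last term becomes $\sqrt{pl}/(2n^3)\le1/n$. ∎

Because the scores are bounded, we also get a privacy lower bound for regression in multiple outcomes without the usual restriction $\delta\lesssim1/n$.

**Corollary 1.** Let $\varepsilon\le1$ and $\sigma\ge n^{-1/2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm, given the $n$ sampled rows of $(X,Y)$, is $\sigma$-close with probability at least $1/2$. Then $\varepsilon+\delta\ge\gamma/8-1/(2\sqrt n)$.

*Proof.* Replace the $r$-th input row by that of a fresh uniform individual. This changes the law of the release by at most $2(\varepsilon+\delta)$ in total variation, and so changes $\mathbb Es_{I_r}$ by at most $4(\varepsilon+\delta)$. After the replacement $I_r$ is independent of $s$, so $\mathbb Es_{I_r}$ is the expected population average. Averaging over $r$ gives $\gamma/2-\mathbb E\Delta\le\mathbb E\Delta+4(\varepsilon+\delta)$. ∎

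## 5 From Leakage to Overfitting

We now build the hard distribution. Let $p=\lfloor c_2n\rfloor$, with $c_2$ from Lemma 4 below, and fix a prime $Q\in(N,2N]$. The analyst draws:

- independent uniform features $x_i\in\{\pm1\}^p$;
- outcomes $y_{ij}$ as in (1), each rounded independently and without bias to a neighboring integer $\tilde y_{ij}$;
- independent uniform keys $\mathrm{key}_i\in\mathbb F_Q$.

The distribution $P$ is uniform on the $N$ records
$$(i,\ \tilde y_{i1},\dots,\tilde y_{il},\ \mathrm{key}_i)\in\mathbb F_Q^{\,l+2}.$$
A record occupies $(l+2)\lceil\log_2Q\rceil$ bits. It does not store the features. Instead, the table $X$ is built into the queries, and we allow the mechanism to know it. Queries read a stored outcome as an integer in $(-Q/2,Q/2)$, and read any invalid bit string as a fixed default record.

### 5.1 Least Squares as a Low-Sensitivity Query

Consider a regression dataset $R=(Z,y)$ with $Z\in\{\pm1\}^{n\times p}$ and $y\in\mathbb R^n$. Let $\beta(R)$ be its least squares solution, of minimum norm if there are several. For a set $J$ of rows, write $Z_J$ for those rows and $Z_{-J}$ for the others. Let $c_1\le1/200$ be the constant from Lemma 4.

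**Definition 4.** $R$ is *regular* if:

1. $Z^TZ\preceq4nI$, and $Z_{-J}^TZ_{-J}\succeq(n/4)I$ whenever $|J|\le c_1n$;
2. every entry of $(Z^TZ)^{-1}Z^T$ is at most $4\lambda/n$ in absolute value;
3. $\|y-Z\beta(R)\|_\infty\le2\lambda$.

**Lemma 3.** For each $a\in[p]$ and $\psi\in\{\cos,\sin\}$ there is a $[-1,1]$-valued function $g_{a,\psi}$ of regression datasets that has sensitivity $1/n$ and equals $\frac{c_1}2\psi(\beta_a(R)/\lambda^2)$ on every regular $R$.

*Proof.* Let regular datasets $R=(Z,y)$ and $R'$ differ on a set $J$ of $t\le c_1n$ rows. Let $\beta^0$ be the least squares solution on their common rows. Write $\beta=\beta(R)$, $r=y-Z\beta$ and $v=y_J-Z_J\beta^0$. The two sets of normal equations give
$$Z^TZ(\beta-\beta^0)=Z_J^Tv,\qquad Z_{-J}^TZ_{-J}(\beta-\beta^0)=Z_J^Tr_J .$$
By the second equation, $v=r_J+Z_J(Z_{-J}^TZ_{-J})^{-1}Z_J^Tr_J$. Conditions 1 and 3 give $\|v\|_2\le17\|r_J\|_2\le34\lambda\sqrt t$. The first equation, condition 2 and Cauchy–Schwarz then give $\|\beta-\beta^0\|_\infty\le136\lambda^2t/n$. The same holds for $R'$, so
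$$\|\beta(R)-\beta(R')\|_\infty\le272\lambda^2t/n .$$

Put $h(R)=\frac{c_1}2\psi(\beta_a(R)/\lambda^2)$. For regular datasets at Hamming distance $t\le c_1n$, we have $|h(R)-h(R')|\le136c_1t/n\le t/n$. At distance $t>c_1n$, the difference is at most $c_1\le t/n$. The extension of McShane (1934), truncated at 1,
$$g_{a,\psi}(R)=\min\Big\{1,\ \inf_{R'\text{ regular}}\big[h(R')+\operatorname{dist}(R,R')/n\big]\Big\},$$
therefore has the required properties. ∎

**Lemma 4.** There are absolute constants $c_1\le1/200$ and $c_2\le1/4$ for which the following holds. Let $p\le c_2n$, let $Z$ have independent uniform sign entries, and let $y=Zw+\eta$ for a fixed $w$. Suppose that, given $Z$, the entries of $\eta$ are independent, centered and sub-Gaussian with variance proxy 4. Then with probability $1-O(n^{-16})$, the dataset $R=(Z,y)$ is regular and $\|\beta(R)-w\|_\infty\le4\lambda/\sqrt n$.

The proof is in Section 6.2.

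For a dataset $D$, let $R_j(D)$ pair the features of each record's identity with that record's $j$-th outcome. The analyst's **first batch** consists of the $2pl$ low-sensitivity queries
$$q_{a,j,\psi}(D)=g_{a,\psi}(R_j(D)).$$
These queries depend only on $X$ and ignore the keys.

Call a sample from $P$ *typical* if its identities are distinct and, for every $j$, the dataset $R_j(D)$ satisfies the conclusion of Lemma 4 with $w=w_j$. Given $X$ and $W$, the errors $\tilde y_{ij}-\langle x_i,w_j\rangle$ are independent and centered. They have variance proxy $1+1/4$ by Hoeffding's lemma. Identities repeat with probability at most $n^{-8}$, and reduction modulo $Q$ alters an outcome with exponentially small probability. By Lemma 4 and a union bound over $j\le n^2$, a sample is atypical with probability at most $2n^{-8}$, over both $P$ and the sample.

By Markov's inequality, with probability $1-2n^{-7}$ over $P$, a sample from $P$ is atypical with probability at most $1/n$. For such $P$ and all $a,j,\psi$,
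$$\Big|q_{a,j,\psi}(P)-\frac{c_1}2\psi(W_{aj}/\lambda^2)\Big|\le\frac2n+\frac{2c_1}{\lambda\sqrt n}\le\frac1{\sqrt n}.\tag{5}$$

### 5.2 The Last Query

A bounded membership score lets the analyst find a subpopulation that is underrepresented in the sample. We share a secret bit among that subpopulation, using the scheme of Shamir (1979). A fresh sample will hold more than enough shares to recover the bit, while the mechanism's sample will hold too few.

**Lemma 5.** Let $n^{-1/2}\le\gamma\le1/2$. Fix distinct sampled identities, the mechanism's state, and everything in $P$ except the keys of non-members, which remain independent and uniform. Suppose the analyst holds a fixed $s\in[-1,1]^N$ with
$$\frac1N\sum_{i=1}^N s_i\le\frac\gamma{20},\qquad\frac1n\sum_{i\in S}s_i\ge\frac{19\gamma}{20}.\tag{6}$$
Then the analyst can construct, without knowing $S$, a low-sensitivity query on which the mechanism errs by at least $\gamma/12$ with probability at least $1/2-O(1/(\gamma^2n))$.

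*Proof.* Put each $i$ into a set $B$ independently with probability $(1-s_i)/2$. Let $t=\lfloor n(1/2-\gamma/4)\rfloor$. By (6),
$$\mathbb E|B|/N\ge\frac12-\frac\gamma{40},\qquad \mathbb E|B\cap S|\le n\Big(\frac12-\frac{19\gamma}{40}\Big).$$
By Chebyshev's inequality, except with probability $O(1/(\gamma^2n))$,
$$|B|/N\ge1/2-\gamma/20\qquad\text{and}\qquad|B\cap S|\le t.\tag{7}$$
Fix such a $B$.

Draw a uniform bit $b$. Draw a uniform polynomial $f$ over $\mathbb F_Q$ of degree at most $t$, subject to $f(0)=b$. For $i\in B$, set $v_i=f(i)+\mathrm{key}_i$.

For a polynomial $h$ and a dataset $D$, let $\operatorname{agr}(h,D)$ count the distinct $i\in B$ for which $D$ contains a record with identity $i$ and key field $v_i-h(i)$. The query is
$$q^*(D)=\frac1n\max_{\deg h\le t,\ h(0)=1}\big(\operatorname{agr}(h,D)-t\big)_+ .$$
Changing one record changes each count by at most one, so $q^*$ has sensitivity $1/n$. It is determined by $B$ and $(v_i)_{i\in B}$.

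On a sample from $P$, the count $\operatorname{agr}(h,D)$ is the number of distinct sampled $i\in B$ with $h(i)=f(i)$. If $b=0$, every admissible $h$ differs from $f$ and agrees with it in at most $t$ points. Hence $q^*(P)=0$. If $b=1$, we may take $h=f$, which gives
$$q^*(P)\ge\frac{|B|}N-n^{-8}-\frac tn\ge\frac\gamma5-n^{-8}\ge\frac\gamma6 .$$

By (7), at most $t$ members lie in $B$. The values of $f$ at any $t$ nonzero points are independent and uniform, whatever $b$ is. For $i\in B\setminus S$, the value $v_i$ is masked by an independent uniform key. So $(v_i)_{i\in B}$ is independent of $b$, and so is the mechanism's answer.

An answer of at least $\gamma/12$ errs by at least $\gamma/12$ when $b=0$. Any other answer errs by more than $\gamma/12$ when $b=1$. ∎

### 5.3 Proof of the Lower Bound in Theorem 1

Set
$$l=\min\Big\{\Big\lfloor\frac d{\lceil\log_2Q\rceil}\Big\rfloor-2,\ n^2\Big\},\qquad \alpha=c_3\min\Big\{1,\frac{(l/n)^{1/4}}{\log n}\Big\},\qquad\sigma=\frac{10\lambda^2\alpha}{c_1},$$
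where $c_3\le c_1/20$ is a small constant. The records fit in $d$ bits, and $2pl+1\le nd\le k$.

Since $d\ge C\log n$, either $l=n^2$ or $l=\Omega(d/\log n)$. In both cases $\alpha$ is at least the lower bound claimed in Theorem 1. For large $n$ we also have $\sigma\ge\alpha\ge n^{-1/2}$.

Let $\gamma$ be given by (2). For an absolute constant $c_4$ that does not depend on $c_3$,
$$\gamma\ge\min\Big\{\frac{c_2}4,\ \frac{c_4\sqrt{l/n}}{\alpha\log^2n}\Big\}\ge\min\Big\{\frac{c_2}4,\ \frac{c_4\alpha}{c_3^2}\Big\}>12\alpha$$
once $c_3$ is small enough. In particular $\gamma^2n\to\infty$.

**The analyst.** The analyst asks the first batch. For each $(a,j)$, the cosine and sine answers form a point in the plane. Let $\phi_{aj}$ be its angle, taken to be zero at the origin, and let
$$\Lambda_{aj}=\lambda^2(\phi_{aj}+2\pi\mathbb Z).$$
Let $W'_{aj}$ be the point of $\Lambda_{aj}$ nearest to $W_{aj}$. The analyst runs `TraceReg` on $W'$ to obtain $s$, and then asks the query of Lemma 5.

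**A coupled release.** The matrix $W'$ is not a release, since its definition uses $W$. For the analysis, let $\hat W_{aj}$ be the point of $\Lambda_{aj}$ nearest to $\beta_a(R_j(D))$, where $D$ is the mechanism's sample. Then $\hat W$ depends only on the identities, $X$, $Y_S$ and independent randomness, namely the members' rounding coins, their keys and the mechanism's coins. So Theorem 2 applies to $\hat W$.

With probability $1-o(1)$, inequality (5) holds, $D$ is typical, and $\Delta\le\gamma/20$. The last event follows from $\mathbb E\Delta^2\le1/n$ and $\gamma^2n\to\infty$. Suppose these events hold and every answer in the first batch is within $\alpha$ of its population value.

By (5), each pair of answers, scaled by $2/c_1$, lies within $6\alpha/c_1$ of the unit vector at angle $W_{aj}/\lambda^2$. Its angle is therefore correct to within $10\alpha/c_1$ modulo $2\pi$. So $\Lambda_{aj}$ contains a point within $\sigma\le\lambda^2/2$ of $W_{aj}$.

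The spacing of $\Lambda_{aj}$ is $2\pi\lambda^2$, and $|\beta_a(R_j(D))-W_{aj}|\le4\lambda/\sqrt n$. That point is therefore the nearest one to both $W_{aj}$ and $\beta_a(R_j(D))$. Hence $W'=\hat W$, and this matrix is $\sigma$-close. By Theorem 2, the analyst's scores satisfy (6).

**The last answer.** None of these events, nor the scores or the mechanism's state, depends on the keys of non-members. So Lemma 5 applies, and the last answer errs by at least $\gamma/12>\alpha$ with conditional probability at least $1/2-o(1)$.

Overall, all answers are within $\alpha$ with probability at most $1/2+o(1)<2/3$. ∎

### 5.4 Limitations

The bounds in Theorem 1 differ by logarithmic factors, and we do not determine the dependence on $k$ when it is superpolynomial. We assume $d\ge C\log n$, so very small universes are not covered.

As in the standard model, the analyst knows the population. The queries are easy to evaluate on typical samples, by least squares and polynomial interpolation. We do not claim that they can be evaluated efficiently on every dataset.

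Finally, Theorem 1 is a worst-case statement. The first batch encodes ordinary regression coefficients, but the last query is designed to do harm.

## 6 Appendix

### 6.1 Additional Related Work

**Restricted mechanisms.** De (2012) separates low-sensitivity queries from counting queries under pure differential privacy. Nissim et al. (2018) prove an $\Omega(\sqrt k/\alpha^2)$ lower bound for mechanisms that satisfy post hoc generalization. Neither result applies to arbitrary accurate mechanisms.

The distinction matters. For statistical queries, a recent mechanism of Lyu, as reported by Cohen & Stemmer (2026), needs only $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ samples. For large $k$ this beats the rate obtained through privacy. Gribelyuk et al. (2026) also study statistical queries, including over bounded universes. Theorem 1 rules out a polynomial improvement of this kind for many low-sensitivity queries on $d$-bit records.

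**Tracing.** The score that Section 4 starts from belongs to the fingerprinting and score attacks of Bun et al. (2014), Dwork et al. (2015b) and Cai et al. (2021). Steinke & Ullman (2015) remove accused individuals from later queries. We instead freeze them in post-processing, by an orthogonality step like that of Lovett & Meka (2012). Using a bounded vector field of large divergence is in the spirit of Gromov's proof of the isoperimetric inequality (Milman & Schechtman, 1986).

**The queries.** Hiding a query behind keys stored in the records is due to Hardt & Ullman (2014). Brown et al. (2024) use the stability of least squares under bounded leverage and residuals to design private estimators. Lemma 3 is a coordinatewise statement of a similar kind, based on the classical formula for deleting rows.

### 6.2 Proof of Lemma 4

By Vershynin (2018, Theorem 4.6.1), all singular values of an $m\times p$ matrix of independent uniform signs lie within $C(\sqrt p+u)$ of $\sqrt m$, except with probability $2e^{-u^2}$. Take $u=\sqrt{c_2n}$, with $c_2$ small enough that $2C\sqrt{c_2}\le1/4$. For $0.99n\le m\le n$, the singular values then lie in $[\sqrt n/2,2\sqrt n]$.

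There are at most $(e/c_1)^{c_1n}$ sets $J$ with $|J|\le c_1n$. Choose $c_1$ so that this is at most $e^{c_2n/2}$. Condition 1 then fails with probability at most $2e^{-c_2n/2}$.

For condition 2, let $z_r$ be row $r$ of $Z$, and let $\Sigma_r=Z^TZ-z_rz_r^T$. Condition on the other rows, and suppose $\Sigma_r\succeq(n/4)I$, as condition 1 guarantees. By the Sherman–Morrison formula,
$$(Z^TZ)^{-1}z_r=\frac{\Sigma_r^{-1}z_r}{1+z_r^T\Sigma_r^{-1}z_r}.$$
The denominator is at least 1, and each row of $\Sigma_r^{-1}$ has norm at most $4/n$. By Hoeffding's inequality, each coordinate exceeds $4\lambda/n$ in absolute value with probability at most $2n^{-18}$. A union bound over the $np$ entries contributes $O(n^{-16})$.

Finally, fix a $Z$ that satisfies condition 1. The residual vector is an orthogonal projection of $\eta$, so each of its entries has variance proxy 4. Also $\beta(R)-w=(Z^TZ)^{-1}Z^T\eta$, and the rows of this matrix have norm at most $2/\sqrt n$. A union bound over these $n+p$ coordinates gives condition 3 and the error bound. ∎

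### 6.3 Proof of the Upper Bound in Theorem 1

We use two published results.

*Sparse vector* (Dwork & Roth, 2014, Section 3.6). There is an $(\varepsilon,\delta)$-DP algorithm that compares up to $m$ adaptive queries of sensitivity $1/n$ with a threshold, and stops after $h\le m$ verdicts of "above". With probability $1-\rho$, every verdict is correct up to an additive error
$$\zeta=O\Big(\frac{\sqrt{h\log(1/\delta)}\,\log(m/\rho)}{\varepsilon n}\Big).$$

*Transfer* (Bassily et al., 2021, Theorem 1.1). Suppose a mechanism for adaptive low-sensitivity queries is $(\alpha,\alpha\nu)$-DP. Suppose also that on every sample, with probability $1-\alpha\nu$, all its answers are within $\alpha$ of the sample values. Then with probability $1-O(\nu)$, all its answers are within $O(\alpha)$ of the population values.

Run sparse vector with $h=nd+1$, $m=2(k+h)$ and threshold $2\zeta$. Maintain a set $\mathcal C$ of candidate datasets, initially $\mathcal Z^n$. On a query $q$, let $\mu$ be a median of $q$ over $\mathcal C$. Test $q(D)-\mu$ and, if it is below, test $\mu-q(D)$.

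- If the first is above, delete the candidates with $q\le\mu$ and repeat with the same query.
- If the second is above, delete the candidates with $q\ge\mu$ and repeat with the same query.
- If both are below, answer $\mu$.

If sparse vector stops or $\mathcal C$ becomes empty, answer 0 from then on. The mechanism only post-processes sparse vector, so it is $(\varepsilon,\delta)$-DP.

When all verdicts are correct up to $\zeta$, the true dataset is never deleted. Each deletion removes at least half of $\mathcal C$, so there are at most $nd$ deletions. Every answer is then within $3\zeta$ of $q(D)$.

Take $\varepsilon=\alpha$ and $\delta=\rho=\alpha\nu$ for a small constant $\nu$. Since $k\ge nd$, the choice $\alpha=C(d\log n\log^2k/n)^{1/4}$ ensures $3\zeta\le\alpha$, and the transfer theorem gives the bound. If this $\alpha$ exceeds a constant, the bound is trivial, because a low-sensitivity query takes its values in an interval of length at most 1. ∎
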